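# Logarithmic Limits of Attribute-Blind Counterfactual Fairness under an Unknown Orientation

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual fairness requires that a prediction stay the same had the individual belonged to another group. Ma et al. identify the counterfactual of a scalar mediator up to two maps, one increasing and one decreasing. They then train a predictor that does not see the sensitive attribute against the worse of the two. In this paper, we determine how far their guarantee can be improved. We consider two groups, no covariates, and a Gaussian mediator whose means and variances differ between the groups. Unfairness is measured relative to the variance of the prediction. Although this model has only four parameters, the minimax rate over a compact parameter box is $(\log\log n/\log n)^2$. The local rate depends on the arithmetic of the ratio $r$ of the two standard deviations. For almost every $r$, it equals the minimax rate. For algebraic $r$, it is $(\log \mathrm{Mah}(r)/\log n)^2$, where $\mathrm{Mah}$ is the Mahler measure. One learner attains all these rates up to constants. We further construct a non-Gaussian additive-noise model in which relative unfairness stays bounded away from zero even with unlimited data.

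## 1 Introduction

Decisions in lending, hiring, and criminal justice are expected not to depend on attributes such as gender or race. ***Counterfactual fairness*** [2] formalizes this by comparing each prediction with the one made in a world where the attribute is different. Since that world is never observed, any guarantee must account for what the data leave undetermined.

Ma et al. [1] address this with their Generative Counterfactual Fairness Network (GCFN). Their Lemma 1 identifies the counterfactual of a scalar mediator up to its *orientation*: ranks are either preserved or reversed. Their predictor is *attribute-blind*, meaning that it does not take the sensitive attribute as input, and it is regularized against the worse orientation. Their Lemma 2 bounds the unfairness of a Lipschitz predictor in terms of this regularizer and the error of the estimated counterfactuals.

These results come without a rate. The natural improvement would be a finite-sample guarantee, and in a parametric model one would expect a polynomial one. A constant predictor is perfectly fair, so the question is how small the unfairness can be relative to the variance of the prediction.

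In this paper, we show that no polynomial rate is possible for any learner, even with a Gaussian mediator. Fairness under both orientations forces an attribute-blind predictor to oscillate at exponentially high frequencies, while $n$ observations only resolve frequencies up to about $\sqrt n$.

Our **main contributions** are the following.

1. For a Gaussian mediator with unequal means and variances, we prove matching upper and lower bounds at every parameter, in terms of one arithmetic quantity (Theorem 1).
2. We evaluate this quantity in the worst case, at almost every ratio of standard deviations, and at every algebraic ratio (Theorem 2).
3. We prove limits that persist with unlimited data, both in the Gaussian model (Theorem 3) and in an additive-noise example (Proposition 1).

**Table 1.** Relative unfairness in the Gaussian model of Sec. 3.

| Predictor sees the attribute | Orientation | Rate | Source |
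|---|---|---|---|
| yes | unknown | $O(1/n)$ | Sec. 5.1 |
| no | known to be increasing | $O(1/\sqrt n)$ | Sec. 5.1 |
| **no** | **unknown (as in [1])** | $\asymp(\log\log n/\log n)^2$ | Theorem 2 |

## 2 Related work

**Identifiability of counterfactuals:** The two solutions for bijective mechanisms come from [3, 4]. Braun et al. [5] describe the counterfactual maps compatible with the data through a symmetry group. Enforcing fairness in several causal models at once was proposed by Russell et al. [6].

**Guarantees for counterfactual fairness:** Zhou et al. [7] characterize optimal fair predictors and study the effect of errors in the counterfactuals. The closest statistical work is by Generali Lince et al. [8]. For a notion of fairness with resampled noise, they obtain unfairness $\tilde O(n^{-1/3})$ and a lower bound of order $n^{-1/3}$ for estimating the optimal fair predictor. Both works use the attribute at prediction time, and neither hedges over orientations.

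**Mathematical tools:** Our two counterfactual maps are those that define a Bernoulli convolution. In that subject, geometric progressions close to the integers appear in the work of Erdős [9], and the Mahler measure controls entropy [10]. Our proof of Lemma 2 builds on Pisot's determinant argument [11] and on a discriminant estimate in the style of [13]. Lattices of finite recurrent sequences were linked to the Mahler measure in [12]. The scale $N^N$ behind our rate parallels the Følner function of $\mathbb Z\wr\mathbb Z$ [14]. Proposition 1 is an application of monotone expanders [18, 19].

**Research gap:** We know of no earlier lower bound for the combination of an attribute-blind predictor and an unknown orientation.

## 3 Problem setup

**Model:** We use the setting of [1] with a constant covariate. The sensitive attribute $A$ is uniform on $\{0,1\}$ and independent of $U\sim\mathcal N(0,1)$. The observed mediator is $M=M_A$, where

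$$M_0=\mu_0+\sigma_0U,\qquad M_1=\mu_1\pm\sigma_1U .$$

The sign is the orientation. Both signs give the same observational distribution, and they correspond to the two solutions in Lemma 1 of [1].

The parameter $\theta=(\mu_0,\mu_1,\sigma_0,\sigma_1)$ lies in a compact box $\Theta$ with nonempty interior, contained in

$$\Omega=\{\mu_0\neq\mu_1,\ 0<\sigma_1<\sigma_0\}.$$

We write $r=\sigma_1/\sigma_0\in(0,1)$.

**Notation:** Constants $c,C>0$ depend only on $\Theta$ and may change between lines. We choose them to be valid on a neighborhood of $\Theta$. We write $a\asymp b$ for $cb\le a\le Cb$. The Mahler measure of a polynomial $B=B_d\prod_{i\le d}(x-\alpha_i)$ is

$$\mathrm{Mah}(B)=|B_d|\prod_i\max(1,|\alpha_i|).$$

For algebraic $r$, $\mathrm{Mah}(r)$ is the Mahler measure of its primitive minimal polynomial over $\mathbb Z$.

**Objective:** A predictor is a measurable function $h:\mathbb R\to\mathbb R$. Its unfairness, as defined in [1], and its variance are

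$$\mathit{CF}^\pm_\theta(h)=\mathbb E\big[(h(M_0)-h(M_1))^2\big],\qquad V_\theta(h)=\operatorname{Var}h(M).$$

With exact generators, the regularizer of GCFN is $\max_\pm\mathit{CF}^\pm_\theta(h)$. We define the *relative unfairness*

$$\ell^\pm_\theta(h)=\min\{1,\ \mathit{CF}^\pm_\theta(h)/V_\theta(h)\},$$

and set it to $1$ if $V_\theta(h)\in\{0,\infty\}$. The normalization removes the option of shrinking a predictor toward a constant.

A learner maps $n$ independent draws of $(A,M)$ to a predictor $\hat h$. It may use internal randomness, as well as labels drawn from any fixed kernel $\mathbb P(Y\mid M)$. The local and global minimax risks are

$$\mathcal R_n(\theta)=\inf_{\hat h}\sup_{|\theta'-\theta|\le n^{-1/2}}\max_\pm\mathbb E_{\theta'}\ell^\pm_{\theta'}(\hat h),\qquad 
\mathcal R_n(\Theta)=\inf_{\hat h}\sup_{\theta\in\Theta}\max_\pm\mathbb E_\theta\ell^\pm_\theta(\hat h).$$

## 4 An optimal learner and its limits

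**Overview:** In the coordinate

$$z=\frac{m-\mu_0}{2(\mu_1-\mu_0)},\tag{1}$$

the counterfactual maps are $z\mapsto\frac12\pm rz$. A predictor that is nearly invariant under both is nearly symmetric about $0$ and about $\frac12$. It is therefore nearly periodic and has integer frequencies. The maps also multiply frequencies by $r$. A fair predictor must thus spread its variance along long sequences of integers that are almost geometric progressions. **Step 1** finds such a sequence, and **Step 2** turns it into a predictor.

### 4.1 Step 1: Selecting the frequencies

A *chain of length $N\ge1$* for $r$ is a sequence of positive integers $k_0,\dots,k_N$ with

$$\sum_{j<N}(k_{j+1}-rk_j)^2\le\frac1N.\tag{2}$$

For $L\ge1$, let $N(r,L)$ be the largest length of a chain with entries at most $L$. The chain $(1,1)$ shows that $N(r,L)\ge1$.

The learner computes the sample means and standard deviations $\hat\theta$, with ratio $\hat r$. If $\hat\theta\notin\Omega$, it returns zero. Otherwise, it selects a longest chain $k_0,\dots,k_N$ for $\hat r$ with entries at most $L_n=\sqrt n/\log^2n$.

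### 4.2 Step 2: Building the predictor

Set $s_0=1$, $s_{j+1}=(-1)^{k_j}s_j$, and $b_j=\sin(\pi j/N)$. The learner returns

$$\hat h(m)=H\Big(\frac{m-\hat\mu_0}{2(\hat\mu_1-\hat\mu_0)}\Big),\qquad H(z)=\sum_{j=0}^Ns_jb_j\cos(2\pi k_jz).\tag{3}$$

Either counterfactual map sends each term approximately to the next one, so the slowly varying weights keep the sum almost unchanged.

### 4.3 Theoretical results

The first lemma shows that no predictor can avoid this construction's need for long chains.

**Lemma 1 (Fairness suppresses low frequencies).** *Let $\theta\in\Theta$, let $h$ have finite variance, and put $\varepsilon^2=\mathit{CF}^+_\theta(h)+\mathit{CF}^-_\theta(h)$. In the coordinate (1), let $g$ be the $1$-periodic function that equals $h$ on $[0,1)$, with Fourier coefficients $g_k$. Then:*

*(a) The $L^2$ distance between $h$ and $g$ is at most $C\varepsilon$ in each group.*

*(b) For all $L\ge1$, we have $\sum_{1\le|k|\le L}|g_k|^2\le C\,N(r,L)^2\varepsilon^2$.*

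*Proof.* See Appendix B.2.

**Theorem 1 (Optimal rate at every parameter).** *For all $n\ge n_0(\Theta)$ and all $\theta\in\Theta$,*

$$\mathcal R_n(\theta)\asymp N(r,\sqrt n)^{-2}.$$

*The learner (3), which does not depend on $\theta$, attains the upper bound.*

*Proof.* See Appendix B.3.

It remains to determine how long a chain can be.

**Lemma 2 (Length of chains).** *Let $r$ range over the ratios that occur in $\Theta$.*

*(a) For all large $L$, uniformly in $r$, we have $c\log L/\log\log L\le N(r,L)\le C\log L$.*

*(b) If $r$ is algebraic, then $N(r,L)/\log L\to1/\log\mathrm{Mah}(r)$.*

*(c) For almost every $r$ and all $L\ge L_0(r)$, we have $N(r,L)\le C\log L/\log\log L$.*

*Proof.* See Appendix B.1.

**Theorem 2 (Explicit rates).**

*(a) For all large $n$,*
$$\mathcal R_n(\Theta)\asymp\Big(\frac{\log\log n}{\log n}\Big)^2 .$$

*(b) For almost every $\theta\in\Theta$ and all $n\ge n_0(\theta)$, the local risk $\mathcal R_n(\theta)$ has the same order.*

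*(c) If $\theta\in\Theta$ has an algebraic ratio $r$, then for all $n\ge n_0(\theta)$,*
$$\mathcal R_n(\theta)\asymp\Big(\frac{\log\mathrm{Mah}(r)}{\log n}\Big)^2 .$$

*In all three parts, the implied constants depend only on $\Theta$.*

*Proof.* See Appendix B.4.

**Remark 1.** A reduced fraction $a/b\in(0,1)$ has Mahler measure $b$. Hence the constant in front of $1/\log^2n$ is finite at every rational ratio, but it is unbounded on every interval of ratios.

The next result concerns the regularizer of GCFN directly and holds even if $\theta$ is known.

**Theorem 3 (Limits of the regularizer).** *Let $\theta\in\Theta$, let $h$ have finite variance, and put $R=\max_\pm\mathit{CF}^\pm_\theta(h)$.*

*(a) If $V_\theta(h)=1$ and $h$ is $K$-Lipschitz, then $R\ge c/\log^2(2+K)$.*

*(b) If $Y$ is square-integrable and $m\mapsto\mathbb E[Y\mid M=m]$ has total variation at most $T$, then*
$$\operatorname{Var}Y-\mathbb E\big[(Y-h(M))^2\big]\le CT\sqrt R.$$

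*Proof.* See Appendix B.5.

Part (a) shows that the two terms in Lemma 2 of [1] are in conflict. At unit variance, lowering the regularizer to a small value $R$ requires a Lipschitz constant of at least $\exp(c/\sqrt R)$, and this constant multiplies the generator error. Part (b) shows that, for logistic or threshold outcomes, all predictive value of the mediator vanishes as $R\to0$.

## 5 Examples

### 5.1 Results for relaxed settings

The logarithmic rate needs both blindness and an unknown orientation.

**Access to the attribute:** The predictor $((m-\mu_a)/\sigma_a)^2$ equals $U^2$ in both groups under both orientations. Substituting a nearby $\hat\theta$ changes it by $O(|\hat\theta-\theta|)$ in $L^2$. Its expected relative unfairness is therefore $O(1/n)$.

**Known increasing orientation:** The map $m\mapsto\mu_1+r(m-\mu_0)$ has a fixed point $m^*$, and $\mathbf 1\{m>m^*\}$ is exactly fair. With the plug-in estimate $\hat m$, a decision flips with probability $O(|\hat m-m^*|)$, which gives the rate $O(n^{-1/2})$. This predictor is positively correlated with every strictly increasing regression function. Thus Theorem 3(b) also fails without the second orientation.

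### 5.2 Results for asymmetric noise

Outside the Gaussian family, even consistency can be impossible.

**Proposition 1 (No consistent learner).** *There are a uniform variable $U$ on a symmetric interval, a smooth function $\Psi$ with $\Psi'>0$, and a constant $c_*>0$ with the following property. For $M_0=\Psi(U)$ and $M_1=1+\Psi(\pm U)$, every predictor of finite variance satisfies*
$$\max_\pm\mathit{CF}^\pm(h)\ge c_*\operatorname{Var}h(M).$$

*Proof.* See Appendix B.6.

With the sign $+$, this is the additive-noise model $M=A+\Psi(U)$, in which every $1$-periodic predictor is exactly fair.

## 6 Discussion

**Scope:** The lower bounds place no restriction on the architecture or the training procedure. They apply to any guarantee for the setting of [1] that covers a constant covariate. In the Gaussian model, polynomial rates return if the predictor may use the attribute or if ranks are assumed to be preserved.

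**Limitations:** Our results are asymptotic and concern deterministic predictors. The constants are not uniform as the variances become equal, as the means become equal, or as the groups cease to overlap. For a null set of transcendental ratios, the only explicit bounds we give are those from Lemma 2(a). The learner (3) shows that the lower bounds are sharp, but it does not use labels and is not meant for deployment.

**Broader impact:** A small value of a fairness regularizer may reflect an almost constant predictor. Fairness audits should therefore report it together with the variance of the prediction.

# Supplementary Materials

## A Mathematical background

**Mahler measure:** It is multiplicative. For $B=\sum_{i\le d}B_ix^i$, we have $\mathrm{Mah}(B)\le(\sum|B_i|^2)^{1/2}$ and $\sum|B_i|\le2^d\,\mathrm{Mah}(B)$. An integer polynomial with a root $\alpha\ne0$ has $\mathrm{Mah}(B)\ge1/|\alpha|$.

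**Lattices:** A rational subspace of $\mathbb R^w$ and its orthogonal complement meet $\mathbb Z^w$ in lattices of equal covolume. By Minkowski's theorem, a compact symmetric convex body in the span of a rank-$d$ lattice contains a nonzero lattice point if its volume is at least $2^d$ times the covolume.

**Szegő's theorem [16]:** The Gram determinant $\Delta_p$ of the coefficient vectors of $B,xB,\dots,x^{p-1}B$ satisfies $\Delta_p^{1/p}\to\mathrm{Mah}(B)^2$.

**Counting polynomials [17]:** There is an absolute $D_0$ such that, for all $D\ge D_0$ and $T\ge2$, at most $T^{2D}$ integer polynomials have degree at most $D$ and Mahler measure at most $T$. We use this only for Lemma 2(c) and Theorem 2(b).

**Monotone expanders ([18]; see also [19, Corollary G]):** There are $\kappa>0$ and smooth maps $\psi_1,\dots,\psi_J$ on $[0,1]$, with $\psi_j'>0$ and $|\psi_j(x)-x|<1/4$, such that

$$\Big|[0,1]\cap\bigcup_j\psi_j(E)\Big|\ge(1+\kappa)|E|$$

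for all measurable $E\subset[0,1]$ with $|E|\le1/2$. We use this only for Proposition 1.

**Perturbed frequencies [15]:** Write $e(x)=\exp(2\pi ix)$. For distinct integers $m_j$, reals $|\delta_j|\le1$, and $l\in\mathbb Z$,

$$\Big\|\sum_ja_j\big[e((m_j+\delta_j)z)-e(m_jz)\big]\Big\|_{L^2[l,l+1]}\le \exp\big(2\pi(|l|+1)\big)\Big(\sum_j|a_j\delta_j|^2\Big)^{1/2}.\tag{4}$$

This follows by expanding $e(\delta_jz)-1$ in powers of $z$ and applying Parseval's identity to each coefficient.

## B Theoretical results

### B.1 Proof of Lemma 2

Fix $\bar r<1$ strictly above all ratios in a compact neighborhood of $\Theta$. Let $N$ be large, and let a nonzero integer vector satisfy (2). Each error is at most $N^{-1/2}$, so $k_0=0$ would force all entries to vanish. After a change of sign, $k_0>0$, and induction gives

$$0<k_{j+1}\le\bar rk_j.\tag{5}$$

So the vector is a chain, its entries are distinct, and $\sum_jk_j\le Ck_0$. It also follows that $N(r,L)\le C\log(2L)$ for all $L\ge1$.

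**Part (a).** The body $\{|k_0|\le N^N,\ |k_{j+1}-rk_j|\le1/N\text{ for all }j<N\}$ has volume $2^{N+1}$. By Minkowski's theorem, it contains a chain. Hence $N(r,N^N)\ge N$, which gives the lower bound.

**Two volume estimates.** For a primitive integer polynomial $B$ of degree $d$ with $1\le d<w$, define the rank-$d$ lattice

$$\Lambda_w(B)=\Big\{y\in\mathbb Z^w:\ \sum_iB_iy_{j+i}=0\text{ for }0\le j<w-d\Big\}.$$

By Gauss's lemma, its orthogonal lattice has the basis $x^jB$, $0\le j<w-d$. Each Gram–Schmidt vector of this basis has the form $QB$ with $Q$ monic, so its norm is at least $\mathrm{Mah}(QB)\ge\mathrm{Mah}(B)$. Therefore

$$\operatorname{covol}\Lambda_w(B)=\Delta_{w-d}^{1/2}\ge\mathrm{Mah}(B)^{w-d}.\tag{6}$$

For a chain, consider the windows $v_i=(k_i,\dots,k_{i+w-1})$. We have $\|v_0\|\le Ck_0$ and $\|v_{i+1}-rv_i\|\le N^{-1/2}$. Hence the parallelepiped spanned by $v_0,\dots,v_p$ has volume

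$$\operatorname{vol}(v_0,\dots,v_p)\le Ck_0N^{-p/2}.\tag{7}$$

**Part (b).** Let $B$ be the minimal polynomial of $r$, of degree $d$. For a chain, the integer $\sum_iB_ik_{j+i}$ equals $B(r)k_j+O_B(N^{-1/2})$. It therefore vanishes for large $N$.

Take $w=N-d+2$. The windows $v_0,\dots,v_{d-1}$ then lie in $\Lambda_w(B)$. Suppose they were dependent, with a relation given by a nonzero rational polynomial $Q$ of degree below $d$. The linear functional $x^j\mapsto k_j$ would annihilate $x^jB$ and $x^jQ$ for all $j<d$. Since $B$ and $Q$ are coprime, Bézout's identity would give $k_0=0$. So the windows are independent, and (6) and (7) yield

$$\mathrm{Mah}(r)^{N-2d+2}\le Ck_0 .$$

Conversely, the span of $\Lambda_{N+1}(B)$ contains the vector $(r^j)_{0\le j\le N}$. In this span, take the symmetric cylinder with that axis and radius $\frac12N^{-1/2}$. By Szegő's and Minkowski's theorems, it contains a nonzero lattice point for some half-length $\mathrm{Mah}(r)^{N+o(N)}$. The map $k\mapsto(k_{j+1}-rk_j)_j$ vanishes on the axis and has norm at most $2$, so this point satisfies (2). The two bounds prove (b).

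**Part (c).** Put $\beta=\min\{1/2,\log_2(1/\bar r)\}$ and $\gamma=\beta/100$. Let $N$ be large, and suppose that $r$ has a chain of length $N$ with $k_0\le N^{\gamma N}$. We show in three steps that such $r$ form a set of exponentially small measure.

*(i) A polynomial that is small at $r$.* Take $w=\lceil N/2\rceil$ and $D=\lceil3\gamma N\rceil$. By (7), the integer vectors $v_0,\dots,v_D$ span volume less than one, so they are dependent. Let $d\in[1,D]$ be minimal such that $v_0,\dots,v_d$ are dependent, and let $\sum_iB_iv_i=0$ be a primitive integer relation. Then $B$ has degree $d$, and $v_0,\dots,v_{d-1}$ are independent elements of $\Lambda_w(B)$. By (6) and (7),

$$\mathrm{Mah}(B)^{w-d}\le Ck_0N^{-(d-1)/2}.$$

Moreover, $\sum_iB_ik_i=0$ and $|k_i-r^ik_0|\le CN^{-1/2}$, so

$$k_0|B(r)|\le C2^d\,\mathrm{Mah}(B)N^{-1/2}.$$

Multiplying the two inequalities gives, for large $N$,

$$|B(r)|\le N^{-d/3}\,\mathrm{Mah}(B)^{-N/4}.\tag{8}$$

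Both sides are multiplicative in $B$. Passing to a factor, we may assume that $B$ is irreducible.

*(ii) A root close to $r$.* Order the roots $\alpha_1,\dots,\alpha_d$ by distance from $r$, and put $\varrho=|r-\alpha_1|$. From $\varrho^d\le|B(r)|$, we get $\varrho\le N^{-1/3}$. Hence $0<|\alpha_1|\le\bar r$ and $\mathrm{Mah}(B)\ge1/\bar r$. We claim that

$$\varrho\le\mathrm{Mah}(B)^{-N/12}.\tag{9}$$

This is immediate if $d=1$ or $\varrho=0$. Otherwise, use $|\alpha_i-\alpha_j|\le2|r-\alpha_j|$ for $i<j$ to obtain

$$\prod_{j>i}|\alpha_i-\alpha_j|\le2^d|B(r)|\varrho^{-i},\qquad i=1,2.$$

Hadamard's inequality for the Vandermonde determinant of the remaining roots gives

$$|B_d|^{d-1}\prod_{3\le i<j}|\alpha_i-\alpha_j|\le d^{d/2}\mathrm{Mah}(B)^d.$$

The product of the three left-hand sides is $|\operatorname{disc}B|^{1/2}\ge1$. Using (8) and $d\le N/4$, we find

$$\varrho^3\le(4N^{-1/6})^d\,\mathrm{Mah}(B)^{d-N/2}\le\mathrm{Mah}(B)^{-N/4},$$

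which is (9).

*(iii) Counting.* Let $i\ge1$ satisfy $2^{i-1}<\mathrm{Mah}(B)\le2^i$. Then $\mathrm{Mah}(B)\ge2^{\beta i}$. By (9) and [17], the possible values of $r$ have measure at most

$$\sum_{i\ge1}2D\cdot2^{2Di}\cdot2^{-\beta iN/12}\le Ce^{-cN}.$$

By the Borel–Cantelli lemma, for almost every $r$, every sufficiently long chain has $k_0>N^{\gamma N}$. This proves (c). ∎

### B.2 Proof of Lemma 1

In the coordinate (1), the two potential mediators are $Z$ and $\frac12\pm rZ$, where $Z$ is a centered Gaussian. Let $p_a$ and $\|\cdot\|_a$ be the density and the $L^2$ norm in group $a$. Since $r<1$, we have $p_1\le Cp_0$ everywhere and $p_1\le p_0/4$ outside a fixed interval. For $1$-periodic functions, $\|\cdot\|_0\asymp\|\cdot\|_{L^2[0,1]}$.

Write $f_1\approx f_2$ if $\|f_1-f_2\|_{L^2(I)}\le C_I\varepsilon$ for every bounded interval $I$. By assumption, $h(z)\approx h(\frac12\pm rz)$. Comparing the two signs gives

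$$h(-z)\approx h(z),\qquad h(\tfrac12+z)\approx h(\tfrac12-z).$$

Hence $h(z+1)\approx h(-z)\approx h(z)$, and so $h\approx g$. It follows that

$$g(z)\approx g(\tfrac12+rz),\qquad g(z+r)\approx g(z),\tag{10}$$

where the second relation comes from comparing the first at $z$ and at $z+1$.

**Part (a).** By periodicity and (10), translating $g$ by $lr$ changes it by at most $C|l|\varepsilon$ in $L^2$ on any unit interval. Hence $g(\frac12+rz)-g(z)$ has norm at most $C(1+|l|)\varepsilon$ on $[l,l+1]$. Summing against the Gaussian density gives $\mathit{CF}^+(g)\le C\varepsilon^2$.

Thus $f=h-g$ satisfies $\|f\|_0\le\|f\|_1+C\varepsilon$. The tail bound on $p_1$ and $f\approx0$ give $\|f\|_1\le\frac12\|f\|_0+C\varepsilon$. Both norms are finite, so (a) follows. We record the consequence

$$V_\theta(h)\le C\varepsilon^2+C\sum_{k\ne0}|g_k|^2.\tag{11}$$

**Part (b).** Let $\phi(k)$ be an integer nearest to $rk$, and put $\delta(k)=rk-\phi(k)$. Parseval's identity and the second relation in (10) give

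$$\sum_k\delta(k)^2|g_k|^2\le C\varepsilon^2.\tag{12}$$

Let $\eta=\frac12\min(r,1-r)$ and $S=\{k:|\delta(k)|<\eta\}$. The map $\phi$ is injective on $S$, and $0<\phi(k)<k$ for positive $k\in S$.

Consider the expansion

$$g(\tfrac12+rz)=\sum_k(-1)^kg_k\,e(rkz).$$

Its terms are orthogonal on $[0,1/r]$. So, by (12), the terms with $k\notin S$ contribute at most $C\varepsilon$ in $L^2[0,1]$. In the other terms, replacing $rk$ by $\phi(k)$ costs at most $C\varepsilon$, by (4) and (12). Comparing Fourier coefficients in the first relation of (10) now yields

$$\sum_{k\in S}\big(|g_k|-|g_{\phi(k)}|\big)^2\le C\varepsilon^2.\tag{13}$$

The arrows $k\to\phi(k)$, $k\in S$, partition the integers in $[1,L]$ into decreasing paths, each ending outside $S$. Put $N=N(r,L)+1$. Cut each path into consecutive blocks of $N$ elements, with a last block of between $1$ and $N$ elements.

A block that is not last has $\sum\delta(k)^2>1/N$, since otherwise it would form a chain of length $N$ together with the next element. A last block has $\sum\delta(k)^2\ge\eta^2$. So in every block,

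$$\min|g_k|^2\le CN\sum\delta(k)^2|g_k|^2 .$$

By the Cauchy–Schwarz inequality along the block,

$$\sum|g_k|^2\le2N\min|g_k|^2+2N^2\sum\big(|g_k|-|g_{\phi(k)}|\big)^2,$$

where the last sum runs over the arrows within the block. Summing over all blocks and using (12), (13), and $|g_{-k}|=|g_k|$ proves (b). ∎

### B.3 Proof of Theorem 1

**Lower bound.** Suppose a learner has risk at most $\rho>0$ throughout the $n^{-1/2}$-ball around $\theta$, for both orientations. We may assume $\rho\le1/160$.

*(i) One predictor is fair at many parameters.* Let $\theta_u$ be $\theta$ with $\mu_1$ replaced by $\mu_1+u$, for $0\le u\le c_0/\sqrt n$. The Kullback–Leibler divergence between the sample laws under $\theta$ and $\theta_u$ is $nu^2/(4\sigma_1^2)$. Labels and internal randomness do not change it. By Pinsker's inequality, we can fix $c_0\in(0,1]$ so that the total variation distance is at most $1/20$.

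Let $E_u$ be the event $\ell^+_{\theta_u}(\hat h)+\ell^-_{\theta_u}(\hat h)\le40\rho$. Markov's inequality gives $\mathbb P_{\theta_u}(E_u^c)\le1/20$, so $\mathbb P_\theta(E_u^c)\le1/10$. By Fubini's theorem and Markov's inequality, the probability that $E_u$ fails for more than half of the values $u$ is at most $1/5$. Hence some output $h$ satisfies $E_0$ and also $E_u$ for at least half of the values $u$. Call these values, together with $0$, *good*.

Let $v$ be the standard deviation of $h(M_0)$, which does not depend on $u$. For good $u$,

$$\sqrt{V_{\theta_u}(h)}\le v+\sqrt{\mathit{CF}^+_{\theta_u}(h)}\le v+\tfrac12\sqrt{V_{\theta_u}(h)} .$$

Also $V_\theta(h)\ge v^2/2$. Thus $0<v<\infty$, and we rescale $h$ so that $v=1$. Then $\mathit{CF}^+_{\theta_u}(h)+\mathit{CF}^-_{\theta_u}(h)\le160\rho$ for every good $u$.

*(ii) Its high frequencies are small.* Use the coordinate (1) of $\theta$, and put $t=u/(2(\mu_1-\mu_0))$. For good $u$, both $h(\frac12+t+rZ)$ and $h(\frac12+rZ)$ are within $C\sqrt\rho$ of $h(Z)$ in $L^2$. With Lemma 1(a), this gives

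$$4\sum_k|g_k|^2\sin^2(\pi kt)=\|g(\cdot+t)-g\|^2_{L^2[0,1]}\le C\rho .$$

If $|k|>\sqrt n$, then $kt$ sweeps an interval of length at least $c$ as $u$ varies. So $\sin^2(\pi kt)$ is bounded below by a positive constant on three quarters of the range of $u$. Averaging over the good values yields $\sum_{|k|>\sqrt n}|g_k|^2\le C\rho$.

Finally, (11) and Lemma 1(b) give

$$\tfrac12\le V_\theta(h)\le CN(r,\sqrt n)^2\rho .$$

**Upper bound.** Let the true parameter be $\theta'$, with ratio $r'$ and $|\theta'-\theta|\le n^{-1/2}$. By standard concentration, $|\hat\theta-\theta'|\le\log n/\sqrt n$ except with probability $O(1/n)$. The exceptional event is negligible by Lemma 2(a), so we assume this bound. Then

$$L_n|\hat\theta-\theta'|+L_n|\hat\theta-\theta|\le C/\log n.\tag{14}$$

*(i) The selected chain is long.* Take a chain for $r$ of length $N_*=N(r,\sqrt n)$ with entries at most $\sqrt n$, and keep its last $\lfloor N_*/4\rfloor$ steps. By (5) and Lemma 2(a), the remaining entries are at most $\bar r^{N_*/2}\sqrt n\le L_n$. By (14), their error vector for $\hat r$ has norm at most

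$$N_*^{-1/2}+C/\log n\le2N_*^{-1/2}.$$

They therefore form a chain for $\hat r$. So the selected length $N$ satisfies $\lfloor N_*/4\rfloor\le N\le C\log n$.

*(ii) The predictor is fair.* By (14), the errors $\delta_j=r'k_j-k_{j+1}$ of the selected chain satisfy $\sum_j\delta_j^2\le C/N$. Since $b_0=b_N=0$,

$$\begin{aligned}H(\tfrac12\pm r'z)-H(z)={}&\sum_{j<N}s_{j+1}b_j\big[\cos(2\pi r'k_jz)-\cos(2\pi k_{j+1}z)\big]\\&+\sum_{j<N}s_{j+1}(b_j-b_{j+1})\cos(2\pi k_{j+1}z).\end{aligned}$$

The first sum has squared $\|\cdot\|_0$-norm at most $C/N$, by (4) and the Gaussian decay. The same bound holds for the second sum, because the frequencies are distinct and $|b_j-b_{j+1}|\le\pi/N$. Moreover, $\operatorname{Var}H(Z)\ge c\sum_jb_j^2\ge cN$. So, in the true coordinate, $H$ has unfairness at most $C/N$ and variance at least $cN$.

By (5), $H$ is $CL_n$-Lipschitz. The estimated and true coordinates differ by at most $C|\hat\theta-\theta'|(1+|m|)$. By (14), using the estimated coordinate changes the predictor by at most $C/\log n\le C/N$ in $L^2$ in each group. Hence $\ell^\pm_{\theta'}(\hat h)\le C/N^2\le C/N_*^2$. ∎

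### B.4 Proof of Theorem 2

Parts (b) and (c), and the upper bound in (a), follow from Theorem 1 and Lemma 2.

For the lower bound in (a), choose a prime $b$ between $(\log n)^{1/3}$ and $2(\log n)^{1/3}$. For large $n$, there is a $\theta$ with ratio $a/b$, $0<a<b$, whose $n^{-1/2}$-ball lies in $\Theta$. In a chain of length $N>b^2$, we have $|bk_{j+1}-ak_j|<1$. So $bk_{j+1}=ak_j$ for all $j$, and $b^N$ divides $k_0$. Therefore

$$N(a/b,\sqrt n)\le\max\Big\{b^2,\frac{\log n}{2\log b}\Big\}\le\frac{C\log n}{\log\log n}.$$

Since $\mathcal R_n(\Theta)\ge\mathcal R_n(\theta)$, Theorem 1 completes the proof. ∎

### B.5 Proof of Theorem 3

We apply Lemma 1, in which $\varepsilon^2\le2R$.

**Part (a).** For $L\ge1$ and $0\le t\le1/L$, Lemma 1(a) gives

$$\|g(\cdot+t)-g\|_{L^2[0,1]}\le C(\varepsilon+K/L).$$

Averaging the square over $t$ yields $\sum_{|k|>L}|g_k|^2\le C(\varepsilon^2+K^2/L^2)$. By (11), Lemma 1(b), and $N(r,L)\le C\log(2L)$,

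$$1\le C\varepsilon^2\log^2(2L)+CK^2/L^2 .$$

Choosing $L$ to be a large constant multiple of $1+K$ proves (a).

**Part (b).** The left-hand side is at most $2\operatorname{Cov}(Y,h(M))$. In the coordinate (1), let $f$ be the regression function and put

$$q=(f-\mathbb EY)(p_0+p_1)/2 .$$

The covariance equals $\int hq$. Since $|f-\mathbb EY|\le T$, replacing $h$ by $g$ costs at most $CT\varepsilon$.

The function $q$ has integral zero and total variation at most $CT$. Hence $|\int e(kz)q(z)\,dz|\le CT/|k|$ for $k\ne0$. Grouping the frequencies dyadically and applying the Cauchy–Schwarz inequality and Lemma 1(b), we obtain

$$\Big|\int gq\Big|\le CT\sum_{k\ne0}\frac{|g_k|}{|k|}\le CT\varepsilon\sum_{i\ge0}(i+1)2^{-i/2}\le CT\varepsilon .\qquad∎$$

### B.6 Proof of Proposition 1

Take $\psi_1,\dots,\psi_J$ from Appendix A. In this proof, constants depend only on the construction. Put $W=2J+3$, and let $U$ be uniform on $[-W,W]$. Choose an increasing smooth diffeomorphism $\Psi$ of $[-W,W]$ that is the identity on $[-W,1]$ and satisfies

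$$\Psi(2j+x)=2j+\psi_j(x)\qquad(x\in[0,1],\ 1\le j\le J).$$

This is possible because the prescribed pieces have disjoint images in the correct order.

Let $\varepsilon^2=\mathit{CF}^+(h)+\mathit{CF}^-(h)$. Write $\approx$ for $L^2$ distance at most $C\varepsilon$ on the stated interval, and let $g$ be the periodic extension of $h|_{[0,1)}$.

The increasing orientation gives $h(y+1)\approx h(y)$ on $[-W,W]$. Hence $h\approx g$ on the support $[-W,W+1]$ of $M$. The two orientations together give

$$h(\Psi(u))\approx h(1+\Psi(-u))\approx h(\Psi(-u)),$$

so $g(\Psi(u))\approx g(-u)$ on $[0,W]$. Taking $u=2j+x$ and $u=x$ shows that

$$g(\psi_j(x))\approx g(-x)\approx g(x)\quad\text{on }[0,1].$$

We finish with the standard Cheeger argument. Subtract a constant so that $g$ has median zero on $[0,1]$. Let $f$ be its positive or negative part, and let $I_j=\{x\in[0,1]:\psi_j(x)\in[0,1]\}$. For $t>0$, the set $E=\{x\in[0,1]:f(x)^2>t\}$ has measure at most $1/2$. By expansion,

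$$\kappa|E|\le C\sum_j\int_{I_j}|\mathbf 1_E\circ\psi_j-\mathbf 1_E| .$$

Integrating over $t$ and applying the Cauchy–Schwarz inequality gives

$$\kappa\|f\|^2_{L^2[0,1]}\le C\sum_j\int_{I_j}|f^2\circ\psi_j-f^2|\le C\varepsilon\|f\|_{L^2[0,1]} .$$

Thus $\|g\|_{L^2[0,1]}\le C\varepsilon$. Since $M$ has a bounded density and $h\approx g$ on its support, $\operatorname{Var}h(M)\le C\varepsilon^2$. ∎
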